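# AN ELEMENTARY PROOF OF THE DUALITY THEOREMS FOR PROGRAMMES IN PAIRED SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a linear programme has infinitely many variables and constraints, there may be a gap between it and its dual. The two central theorems of Kretschmer's paper **(7)** describe what survives. His Theorem 2 states that a programme has the finite value $M$ exactly when its dual has the subvalue $-M$. His Theorem 3 states that the dual then attains the value $-M$ if a certain cone $G$ is weakly closed, and that an interior point condition for the Mackey topology makes $G$ closed.

The first result goes back, for locally convex spaces, to Duffin **(4)**. The proofs in **(7)** rest on a chain of lemmas and on the theory of compatible topologies. Later accounts use separation theorems directly (**1**, chapter 3; **6**) or the theory of conjugate functions (**10**; **12**). The proofs in **(12)** are short, but they invoke the general duality theorems for perturbed convex problems.

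This note proves both theorems in full, including the closedness of $G$, without quoting any theorem of functional analysis or convex analysis. The proof has three parts: a nearest point in Euclidean space, one bilinear identity, and the compact set which the definition of the Mackey topology supplies. The theorems of Hahn–Banach, Mackey–Arens, Alaoglu–Bourbaki and Fenchel–Moreau are not needed, and both directions of the first theorem come from one computation. In one respect the saving can be measured exactly. With the Mackey topology defined by weakly compact sets, as in **(2)**, the proof uses no form of the axiom of choice. No proof based on separating an arbitrary open convex set can have this property (see 5.2).

The ingredients are classical. The cone $G$ and the calculation of its dual cone are taken from **(7)**, and the proof of Theorem 1 is a condensed form of the separation argument in **(1)** and **(7)**. The nearest point argument is found in (**11**, § 16). Deducing closedness from a compact section of a dual cone is an idea associated with Fan **(5)** and Dieudonné **(3)**; see also **(9)**. What is offered here is an arrangement of these ideas in which the general theory drops out.

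The only lemma is proved in § 2, and the two theorems in § 3. The remaining sections are not needed for the proofs: § 4 treats other locally convex topologies, and § 5 gives two examples.

**2. A preliminary lemma.** The notation follows **(7)**. All spaces are real, and $R_0$ is the set of non-negative numbers in $R$. Every pairing separates points and is written $((\ ,\ ))$. Closures, limits, continuity and compactness refer to the weak topologies of the pairings. Convex cones contain $0$. For a cone $C$ in one of two paired spaces, $C^+$ is the set of elements of the other space which are non-negative on $C$. It is a closed convex cone.

If $Z$ and $W$ are paired, the Mackey topology $s(Z,W)$ has as a base of neighbourhoods of $0$ the sets
$$K^\circ=\{z;\ |((z,k))|\leqslant 1\text{ for all }k\in K\},$$
where $K\subset W$ is non-empty, compact and convex, and $K=-K$ (**2**, chapter IV).

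LEMMA. *Let $E$ and $F$ be paired, and let $C\subset F$ be a convex set containing $0$. If $u\in F$ and $u\notin\overline C$, there is an $e\in E$ such that*
$$((e,c))\geqslant -1>((e,u))\quad\text{for all }c\in C.$$
*If $C$ is a convex cone, then $C^{++}=\overline C$.*

*Proof.* By the definition of the weak topology, there is a map $\pi f=(\,((e_1,f)),\ldots,((e_n,f))\,)$ from $F$ to $R^n$ such that $\pi u$ lies outside the closed convex set $D=\overline{\pi(C)}$. Let $p$ be the point of $D$ nearest to $\pi u$, and put $a=p-\pi u\neq0$. For $d\in D$ and $0<\lambda\leqslant1$ we have $|a+\lambda(d-p)|^2\geqslant|a|^2$. Expanding, dividing by $\lambda$ and letting $\lambda\to0$ gives
$$a\cdot d\geqslant a\cdot p=a\cdot\pi u+|a|^2.$$
Thus $e=\sum a_ie_i$ satisfies $((e,u))<\inf_{c\in C}((e,c))\leqslant0$, and a positive multiple of $e$ has the required property.

If $C$ is a cone, a functional bounded below on $C$ belongs to $C^+$, so that $u\notin C^{++}$. Hence $C^{++}\subset\overline C$. The reverse inclusion holds because $C^{++}$ is closed and contains $C$.

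**3. Duality in paired spaces.** Let $X$ be paired with $Y$, and $Z$ with $W$. A *programme* $(A,P,Q,y_0,z_0)$ consists of a continuous linear map $A:X\to Z$, closed convex cones $P\subset X$ and $Q\subset Z$, and points $y_0\in Y$ and $z_0\in Z$. A point $x$ is *feasible* if $x\in P$ and $Ax-z_0\in Q$, and the programme is *consistent* if such a point exists. Its *value* is
$$M=\inf\{((x,y_0));\ x\text{ feasible}\},$$
with $M=+\infty$ if it is not consistent.

The dual map is defined by $((x,A^*w))=((Ax,w))$. It exists because the continuous functional $x\mapsto((Ax,w))$ vanishes on the common kernel of finitely many elements of $Y$, and so is a linear combination of them. The defining formula shows that $A^*$ is continuous.

For the *dual programme*, a point $w$ is feasible if $w\in Q^+$ and $y_0-A^*w\in P^+$. The value of the dual is $-\sup((z_0,w))$, taken over feasible $w$, and the dual is *convergent* if this supremum is attained. A net $\{w_\alpha\}\subset Q^+$ is *feasible* if $A^*w_\alpha+y_\alpha\to y_0$ for some net $\{y_\alpha\}\subset P^+$. The dual is *subconsistent* if a feasible net exists, and its *subvalue* is then $-N$, where
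$$N=\sup\{\limsup\,((z_0,w_\alpha));\ \{w_\alpha\}\text{ feasible}\}.$$
The supremum of the empty set is $-\infty$.

Pair $X\times R$ with $Y\times R$ by $((x,y))+sr$, and put
$$g(w,y,r)=(A^*w+y,\ r-((z_0,w))),\qquad G=g(Q^+\times P^+\times R_0).$$
Then $G$ is a convex cone. Both proofs depend on the identity
$$((\,(x,s),\,g(w,y,r)\,))=((Ax-sz_0,w))+((x,y))+sr. \tag{3.1}$$
Whenever a point of $G$ is written as $g(w,y,r)$, it is understood that $w\in Q^+$, $y\in P^+$ and $r\geqslant0$.

THEOREM 1 (**7**, Theorem 2). *A programme is consistent with finite value $M$ if and only if its dual is subconsistent with finite subvalue $-M$. More precisely, $M=N$ unless $M=+\infty$ and $N=-\infty$.*

*Proof.* Let $S=\{t\in R;\ (y_0,-t)\in\overline G\}$. We first check that $N=\sup S$. If $g(w_\alpha,y_\alpha,r_\alpha)\to(y_0,-t)$, then $\{w_\alpha\}$ is feasible and $((z_0,w_\alpha))-r_\alpha\to t$, so $t\leqslant N$. If $t<N$, then some feasible net has $r_\alpha=((z_0,w_\alpha))-t>0$ for a cofinal set of indices. Along this set $g(w_\alpha,y_\alpha,r_\alpha)\to(y_0,-t)$, so $t\in S$.

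By the Lemma, $P^{++}=P$ and $Q^{++}=Q$. Hence (3.1) shows that
$$G^+=\{(x,s);\ x\in P,\ s\geqslant0,\ Ax-sz_0\in Q\}.$$
Since $\overline G=G^{++}$, a number $t$ lies in $S$ if and only if $((x,y_0))\geqslant st$ for all $(x,s)\in G^+$. By homogeneity it is enough to test $s=1$ and $s=0$. The test with $s=1$ says that $t\leqslant M$. The test with $s=0$ does not involve $t$.

If the test with $s=0$ is passed, then $S=\{t\in R;\ t\leqslant M\}$ and $N=M$. If it fails, then $S$ is empty and $N=-\infty$, and some $x\in P$ has $Ax\in Q$ and $((x,y_0))<0$. In that case either there is no feasible point and $M=+\infty$, or adding large multiples of $x$ to a feasible point shows that $M=-\infty=N$.

THEOREM 2 (**7**, Theorem 3).

(a) *If the programme is consistent with finite value $M$ and $G$ is closed, then the dual is convergent with value $-M$.*

(b) *If there is an $x_1\in P$ such that $q=Ax_1-z_0$ is an $s(Z,W)$-interior point of $Q$, then $G$ is closed.*

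*Proof.* (a) Since $M$ is finite, the preceding proof gives $N=M$ and $M\in S$. As $G$ is closed, $(y_0,-M)$ is a point $g(w,y,r)$ of $G$. This $w$ is feasible and $((z_0,w))=M+r\geqslant M$. Every feasible $w'$ is a constant feasible net, so $((z_0,w'))\leqslant N=M$. The supremum is therefore $M$, and $w$ attains it.

(b) Take a compact set $K$ as in § 2 with $q+K^\circ\subset Q$. Then
$$w\in Q^+\ \text{ and }\ ((q,w))\leqslant1\quad\text{imply}\quad w\in K. \tag{3.2}$$
Indeed, $K$ is closed, so if $w\notin K$ the Lemma gives a $z$ with $((z,k))\geqslant-1>((z,w))$ for all $k\in K$. Since $K=-K$ we have $z\in K^\circ$, and thus $q+z\in Q$. But $((q+z,w))<0$, contrary to $w\in Q^+$.

Now let a net of points $g(w_\alpha,y_\alpha,r_\alpha)$ of $G$ converge to $(u,v)$. Since $G$ is a cone, we may rescale so that $((x_1,u))+v<1$. By (3.1), for all sufficiently large $\alpha$,
$$((q,w_\alpha))\leqslant((\,(x_1,1),\,g(w_\alpha,y_\alpha,r_\alpha)\,))<1.$$
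By (3.2) these $w_\alpha$ lie in $K$, so a subnet converges to some $w$. Along this subnet $y_\alpha\to y=u-A^*w$ and $r_\alpha\to r=v+((z_0,w))$. The cones $Q^+$, $P^+$ and $R_0$ are closed, and therefore $(u,v)=g(w,y,r)\in G$. This completes the proof.

By the Lemma, the dual of the dual programme is the original programme with $x$ replaced by $-x$. Corollaries 2.1, 2.2 and 3.1 of **(7)** thus follow on applying the two theorems to the dual as well.

**4. Programmes in locally convex spaces.** Suppose that $Z$ has a separated locally convex topology $\mathfrak T$, that $W$ is its dual space, and that $q$ is a $\mathfrak T$-interior point of $Q$. This covers the reader who prefers to define $s(Z,W)$ as the finest compatible topology.

Choose a $\mathfrak T$-neighbourhood $V=-V$ of $0$ with $q+V\subset Q$, and let
$$K=\{w;\ |((z,w))|\leqslant1\text{ for all }z\in V\}.$$
Then (3.2) is immediate from $((q\pm z,w))\geqslant0$. The Alaoglu–Bourbaki theorem (**2**, chapter IV) states that such a set $K$ is weakly compact, and the rest of the proof of Theorem 2(b) is unchanged. This passage from $\mathfrak T$ to a compact set does use the axiom of choice.

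**5. Examples.** 5.1. *The exceptional case of Theorem 1.* Let all four spaces be $R$, and take $A=0$, $P=R_0$, $Q=\{0\}$, $y_0=-1$ and $z_0=1$. No $x$ is feasible, so $M=+\infty$. No net is feasible, since $A^*w+y=y\geqslant0$ for $y\in P^+$, so $N=-\infty$. The exception therefore occurs.

5.2. *The axiom of choice.* The arguments of §§ 2 and 3 are valid in Zermelo–Fraenkel set theory (ZF), with compactness defined by open covers and nets indexed by directed preordered sets. Nearest points in $R^n$ exist by the Heine–Borel theorem, which needs no choice. A net converging to a point of $\overline G$ may be indexed by *all* quadruples $(U,w,y,r)$ in which $U$ is a neighbourhood of that point, $(w,y,r)\in Q^+\times P^+\times R_0$ and $g(w,y,r)\in U$. These are directed by reverse inclusion of $U$. A net in $K$ has a cluster point $w$ by the finite intersection property. A subnet converging to $w$ may be indexed by *all* pairs $(\alpha,U)$ in which $U$ is a neighbourhood of $w$ containing $w_\alpha$. No other infinite selection occurs.

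By contrast, consider a proof of dual attainment which separates an open convex set, or takes a subgradient of a continuous value function, using only that $q$ is interior for some compatible topology. Such a proof applies equally to the following programme.

Let $X$ be the space of convergent sequences and $Z$ the space of bounded sequences, each paired with its dual for the supremum norm. Let $A$ be the inclusion, $P=X$, $Q$ the cone of non-negative sequences, $y_0$ the limit functional, and $z_0=0$. The value is $0$, and $A(1,1,\ldots)$ is interior to $Q$ for the norm. A feasible $w$ is a positive extension of the limit functional. It therefore defines a finitely additive probability measure on all subsets of the natural numbers which vanishes on finite sets.

If ZF is consistent, the existence of such a measure cannot be proved in ZF, even with dependent choice **(8)**. Proofs of that kind must therefore use a choice principle. Kretschmer's theorems themselves require none; in this example choice enters only when the norm topology is identified with the Mackey topology.
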